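\documentclass[a4paper, 12pt]{article}

\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{Dirichlet process estimation of a mixing density: \\ inconsistency and a remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Dirichlet process prior charges only discrete mixing distributions, yet the posterior mean has a smooth density. This density solves a leave-one-out version of the fixed-point equation behind the near-maximum likelihood estimator of Chae, Martin, and Walker. We determine whether it recovers the true mixing density in normal location mixtures on a compact interval. If the concentration parameter is fixed, it does not. The $L_1$ error stays away from zero for every true density satisfying Szeg\H{o}'s integrability condition, every value of the parameter, and every uniform, beta, or truncated normal base measure, even when the base measure is the truth. With the arcsine base measure and a gamma hyperprior, on the other hand, the estimator is $L_1$-consistent at all of these densities, and the concentration parameter grows like an explicit multiple of $\log n/\log\log n$.
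\end{abstract}

\section{Introduction}
\label{S:intro}

Let $Y_1,\ldots,Y_n$ be independent draws from the mixture
\begin{equation}
\label{eq:mixture}
f_P(y)=\int k(y\mid x)\,P(dx),
\end{equation}
where the kernel $k$ is known and the true mixing distribution $P^\star$ has a density $p^\star$. We want to estimate $p^\star$ in $L_1$. This is more demanding than estimating $P^\star$ weakly, and it is what is needed to reproduce, in total variation, the conditional distribution of a latent variable given its observation.

The nonparametric maximum likelihood estimator (MLE) is discrete \citep{lindsay1995}, so it cannot succeed. Building on \citet{laird1991}, \citet{chae2017} stop the iteration
\begin{equation}
\label{eq:em}
p_{t+1}(x)=\frac1n\sum_{i=1}^n\frac{k(Y_i\mid x)\,p_t(x)}{f_{P_t}(Y_i)}
\end{equation}
early, obtaining a smooth near-MLE, and they motivate \eqref{eq:em} as an average of Bayesian updates. Smoothness can also be built into the model; see \citet{kim2026} for recent theory.

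The standard Bayesian approach gives $P$ a Dirichlet process prior \citep{ferguson1973, antoniak1974}. It estimates normal mixture densities at a nearly parametric rate \citep{ghosal2001}, and it estimates $P^\star$ consistently in Wasserstein distances \citep{nguyen2013, gao2016, bariletto2026}. Chae et al.\ set this prior aside for mixing density estimation because its draws are discrete. That does not settle the matter, however, because the posterior \emph{mean} has a smooth density $\bar p_n$. This is the estimator that predictive recursion \citep{newton2002} was designed to approximate, and it satisfies an exact leave-one-out analogue of \eqref{eq:em}. Wasserstein bounds cannot detect rapid oscillation of $\bar p_n$, and we know of no earlier result, positive or negative, on whether $\bar p_n$ converges to $p^\star$.

In this paper we answer that question for normal location mixtures on a compact interval. The answer depends on how the concentration parameter $\alpha$ is treated. For fixed $\alpha$, the estimator is inconsistent at \emph{every} density in a large class, which includes all beta densities and all densities bounded away from zero (Theorem~\ref{thm:fixed}). With the gamma hyperprior of \citet{escobar1995} and the arcsine base measure, it is consistent at every density in the same class, with no smoothness assumption and no tuning (Theorem~\ref{thm:gamma}). So discreteness of the prior is not the obstacle. The closest analogue concerns the number of clusters when $P^\star$ has finite support, which is estimated inconsistently for fixed $\alpha$ \citep{miller2014} but can be estimated consistently under a hyperprior \citep{ascolani2023}. There the posterior sends $\alpha$ to zero, whereas here it sends $\alpha$ to infinity. Our proofs start from the link between Dirichlet processes and random Jacobi matrices found by \citet{nakano2026}, and show that the normal likelihood is asymptotically diagonal in the corresponding moment coordinates.

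\section{A smooth Bayes estimator}
\label{S:fixed}

\subsection{Definition}

Throughout, $\X=[-1,1]$ and $k(y\mid x)=\phi(y-\lambda x)$, where $\phi$ is the standard normal density and $\lambda>0$. Any compact interval and any known variance reduce to this case. Write $f^\star=f_{P^\star}$, and let $L(P)$ and $\ell(P)$ be the likelihood and its logarithm. Let $A(dx)=\pi^{-1}(1-x^2)^{-1/2}dx$ be the arcsine law. Our only assumption on $p^\star$ is Szeg\H{o}'s condition,
\begin{equation}
\label{eq:szego}
H=-\int\log\frac{dP^\star}{dA}\,dA<\infty .
\end{equation}
The prior $\Pi_\alpha$ is the Dirichlet process with concentration $\alpha$ and base measure $P_0$, with density
\begin{equation}
\label{eq:base}
p_0(x)=(1-x)^{\kappa_1}(1+x)^{\kappa_2}e^{u(x)},\qquad \kappa_1,\kappa_2>-1,\quad u\text{ Lipschitz}.
\end{equation}

The estimator $\bar p_n$ is the density of $\E(P\mid Y)$, where $Y=(Y_1,\ldots,Y_n)$. Given the latent variables $X_1,\ldots,X_n$, the mean of $P$ puts weight $\alpha/(\alpha+n)$ on $P_0$ and weight $1/(\alpha+n)$ on each $X_i$. Given the data other than $Y_i$, the variable $X_i$ has density $\bar p_{-i}$, the estimator computed without $Y_i$. If $\bar f_{-i}$ is the corresponding mixture, Bayes' formula gives
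\begin{equation}
\label{eq:loo}
\bar p_n(x)=\frac{\alpha\,p_0(x)}{\alpha+n}+\frac1{\alpha+n}\sum_{i=1}^n\frac{k(Y_i\mid x)\,\bar p_{-i}(x)}{\bar f_{-i}(Y_i)}.
\end{equation}
The discrete MLE is a fixed point of \eqref{eq:em}. The question is whether the small changes in \eqref{eq:loo} regularize enough to recover a density.

\subsection{Illustration}
\label{SS:illustration}

We first recall some coordinates for $P$; see \citet[Ch.~1--3]{simon2005}, identifying $P$ with a symmetric measure on the circle through $x=\cos\vartheta$. Let $T_j$ be the Chebyshev polynomials, put $c_j=\int T_j\,dP$ and, for $|z|<1$, let
\[
F_P(z)=\int\frac{1-z^2}{1-2xz+z^2}\,P(dx)=1+2\sum_{j\ge1}c_jz^j .
\]
The Schur algorithm
\begin{equation}
\label{eq:schur}
F_P=\frac{1+zh_1}{1-zh_1},\qquad h_j=\frac{\gamma_j+zh_{j+1}}{1+\gamma_jzh_{j+1}},\qquad \gamma_j=h_j(0),
\end{equation}
defines analytic functions with $|h_j|\le1$. The $\gamma_j$ are the Verblunsky coefficients of $P$, and $(1+\gamma_j)/2$ are its canonical moments. The map $P\mapsto(\gamma_j)$ is a homeomorphism from the infinitely supported distributions onto $(-1,1)^\infty$; for finitely supported $P$, the sequence ends with a term $\pm1$. Moreover,
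\begin{gather}
c_j=\gamma_j\prod_{i<j}(1-\gamma_i^2)+\text{a polynomial in }\gamma_1,\ldots,\gamma_{j-1},\label{eq:triangular}\\
\sum_{j\ge1}\log(1-\gamma_j^2)=\int\log\frac{dP}{dA}\,dA\qquad\text{if $P$ has a density}.\label{eq:sumrule}
\end{gather}
So \eqref{eq:szego} gives $\prod_j(1-\gamma_j^{\star2})=e^{-H}$; in particular, $\gamma^\star$ is square-summable and $\sup_j|\gamma^\star_j|<1$. We call $\gamma_{1:d}$ a \emph{head} and $\tau_d=(\gamma_j)_{j>d}$ a \emph{tail}, and we identify a sequence with the distribution that it encodes.

Now take the most favorable case, $P_0=P^\star=A$, where $\gamma^\star_j=0$ for all $j$. Imagine that the data reveal the first $m$ moments exactly, and nothing else. Then $c_{m+1}=\gamma_{m+1}$. By Proposition~\ref{prop:prior}(a) below, the $\gamma_j$ are independent under the prior, and the even ones have mean $-1/(2\alpha+1)$. For odd $m$, the posterior mean therefore integrates $T_{m+1}$ to $-1/(2\alpha+1)$ rather than to zero, so its $L_1$ error is at least $1/(2\alpha+1)$. More information moves the error to a higher frequency without removing it. The same proposition shows that, for even $m$, the marginal likelihood of $\alpha$ is $(\alpha/\pi)^{m/2}$, which suggests that a hyperprior will help. The rest of the paper proves both conclusions in the actual model \eqref{eq:mixture}.

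\subsection{Properties of the prior}

Below, $C$ and $c$ are positive constants that may change from line to line. Let $\pi_j$ be the density on $(-1,1)$ proportional to
\[
(1-\gamma)^{\alpha+\kappa_1}(1+\gamma)^{\alpha+\kappa_2}\quad(j\text{ odd}),\qquad
(1-\gamma)^{\alpha+\kappa_1+\kappa_2+1}(1+\gamma)^{\alpha-1}\quad(j\text{ even}).
\]
Part (a) of the next result is a case of the theorem of \citet{nakano2026}. For other base measures we add a potential to their ensemble; such ensembles are studied by, e.g., \citet{mazzuca2022}.

\begin{prop}
\label{prop:prior}
Let $P\sim\Pi_\alpha$.
\begin{itemize}
\item[(a)] If $P_0=A$, then the $\gamma_j$ are independent with densities $\pi_j$.
\item[(b)] In general, $(\gamma_{1:d},\tau_d)$ has law $\prod_{j\le d}\pi_j(\gamma_j)\,d\gamma_j\;\mu_d(\gamma_{1:d},d\tau)$, where the finite measures $\mu_d$ satisfy
\[
\mu_d(\gamma_{1:d},\cdot)\le\exp\Bigl\{C\sum_{j\le d}|\gamma_j-\gamma_j'|^{\varsigma}\Bigr\}\,\mu_d(\gamma'_{1:d},\cdot).
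\]
For even $d$, the normalized version of $\mu_d(\gamma_{1:d},\cdot)$ is at most $C\,\Pi_\alpha$. The constants $C$ and $\varsigma\in(0,1)$ do not depend on $d$ or on the heads.
\end{itemize}
\end{prop}

\begin{proof}
Put $\beta=2\alpha/N$. Consider a random distribution with $N$ atoms whose weights are symmetric Dirichlet with parameter $\beta/2$ and whose locations, independently, have density proportional to
\[
\prod_{i<j}|x_i-x_j|^\beta\prod_i(1-x_i)^{\kappa_1}(1+x_i)^{\kappa_2}e^{-V(x_i)}.
\]
For $V=0$, \citet{killip2004} show that $\gamma_1,\ldots,\gamma_{2N-1}$ are independent, with densities proportional to
\begin{align*}
&(1-\gamma)^{\beta(2N-j-1)/4+\kappa_1}(1+\gamma)^{\beta(2N-j-1)/4+\kappa_2}&&(j\text{ odd}),\\
&(1-\gamma)^{\beta(2N-j-2)/4+\kappa_1+\kappa_2+1}(1+\gamma)^{\beta(2N-j)/4-1}&&(j\text{ even}).
\end{align*}
These converge to $\pi_j$ in $L_1$ as $N\to\infty$. We take $V=2\alpha U-u$, with $U(x)=\int\log|x-y|\,P_0(dy)$. Since $p_0\in L_q$ for some $q>1$, and $U'$ is a multiple of its Hilbert transform, $V'\in L_q$.

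Relative to $P_0^N$, the locations have density proportional to $\exp\{(\alpha/N)\sum_{i\ne j}g(x_i,x_j)+O(1)\}$, where $g(x,y)=\log|x-y|-U(x)-U(y)+\int U\,dP_0$. By Jensen's inequality, the normalizing constant is bounded below. Positivity of logarithmic energy gives $\iint g\,d\mu\,d\mu<0$ for every distribution $\mu\ne P_0$. Truncating the logarithm from below gives continuous functions decreasing to $g$. By compactness, on any weakly closed set not containing $P_0$, one of these has double integral at most $-c$. So the empirical distribution of the locations lies in that set with probability $O(e^{-c\alpha N})$, and hence converges to $P_0$. Given the locations, our random distribution is a Dirichlet process centered at their empirical distribution, so its law converges to $\Pi_\alpha$. If $P_0=A$, then $V$ is constant, which proves (a).

Next, $\sum_iV(x_i)=\operatorname{tr}V(J)$, where the Jacobi matrix $J$ is given by the Geronimus relations \citep[Sec.~13.1]{simon2005}: with $\gamma_0=-1$,
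\[
2J_{ii}=(1-\gamma_{2i-2})\gamma_{2i-1}-(1+\gamma_{2i-2})\gamma_{2i-3},\qquad
4J_{i,i+1}^2=(1-\gamma_{2i-2})(1-\gamma_{2i-1}^2)(1+\gamma_{2i}).
\]
Changing one $\gamma_j$ by $t$ alters only a $3\times3$ block, by $O(|t|^{1/2})$. The eigenvalue counting function then changes by at most 3 pointwise and, by Lidskii's inequality, by $O(|t|^{1/2})$ in $L_1$. By H\"older's inequality, $\operatorname{tr}V(J)$ changes by at most $C|t|^\varsigma$, with $\varsigma=(1-1/q)/2$. This is the inequality in (b) for finite $N$.

For even $d$, setting $\gamma_d=-1$ changes $\operatorname{tr}V(J)$ by $O(1)$ and splits $J$ into a block determined by the head and the Jacobi matrix of $\tau_d$. So the conditional law of $\tau_d$ is at most $C$ times the law of our ensemble with $N-d/2$ atoms and the same $\beta$, which also converges to $\Pi_\alpha$. For fixed even $d$, the finite-$N$ versions of $\mu_d$ are uniformly bounded measures on a compact space, equicontinuous in the head. By the Arzel\`a--Ascoli theorem they converge weakly along a subsequence, and both inequalities pass to the limit. For odd $d$, use $d+1$ and move the last coordinate into the tail.
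\end{proof}

Part (b) implies that the conditional density of $\gamma_{d+1}$, given any head, is within a constant factor of $\pi_{d+1}$. We next compare heads with moments. Fix $\Lambda\ge2$ such that $\sum_{l\ge1}(l+1)^2\Lambda^{-l}\le e^{-H}/4$, and put
\[
\delta_j=c_j-c_j^\star,\qquad \|v\|_{[d]}=\max_{j\le d}\Lambda^{d-j}|v_j| .
\]

\begin{prop}
\label{prop:geometry}
There are constants $\eta_0$ and $C$, not depending on $d$, such that every $\delta_{1:d}$ with $\|\delta\|_{[d]}\le\eta_0$ arises from a head. For two distributions in this ball, $\|\gamma-\gamma'\|_{[d]}\le C\|\delta-\delta'\|_{[d]}$. If they have the same tail $\tau_d$, then also
\[
|\delta_{d+l}-\delta'_{d+l}|\le Cl^2\|\delta-\delta'\|_{[d]},\qquad l\ge1.
\]
\end{prop}

\begin{proof}
By \eqref{eq:schur}, the coefficient of $z^l$ in $zh_i$ has degree at most $l$ in $\gamma_i$. Each step from $zh_{j+1}$ to $zh_j$, for $j<i$, composes with a power series free of $\gamma_i$ and multiplies by $z$, which lowers this bound by one. Hence $c_j$ has degree at most $j-i+1$ in $\gamma_i$. Since $|c_j|\le1$, Markov's polynomial inequality gives
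\begin{equation}
\label{eq:markov}
|\partial c_j/\partial\gamma_i|\le(j-i+1)^2,\qquad i\le j.
\end{equation}
If $\prod_{i\le d}(1-\gamma_i'^2)\ge e^{-H}/2$, then \eqref{eq:triangular} and \eqref{eq:markov} yield
\[
\tfrac12e^{-H}|\gamma_j-\gamma'_j|\le|\delta_j-\delta_j'|+\sum_{i<j}(j-i+1)^2|\gamma_i-\gamma'_i|,\qquad j\le d.
\]
By the choice of $\Lambda$, it follows that $\|\gamma-\gamma'\|_{[d]}\le4e^H\|\delta-\delta'\|_{[d]}$. Apply this first with $\gamma'=\gamma^\star$. For small $\eta_0$, all heads in the ball lie in a compact subset of the open cube and satisfy the product bound. So the points of the ball that arise from heads form a closed and relatively open subset, which must be the whole ball, and the inequality holds for every pair. The last claim follows from \eqref{eq:markov}.
\end{proof}

\subsection{Properties of the likelihood}

The next result says that the data reveal the Chebyshev moments essentially one at a time, as we imagined in Section~\ref{SS:illustration}.

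\begin{prop}
\label{prop:kernel}
There are orthonormal mean-zero functions $q_1,q_2,\ldots$ in $L_2(f^\star)$ such that, for every $P$,
\[
\frac{f_P}{f^\star}-1=\sum_{j\ge1}\theta_jq_j,\qquad \theta_j=s_j\Bigl(\delta_j+\sum_{l\ge1}R_{jl}\,\delta_{j+l}\Bigr).
\]
Here $s_j>0$, $s_{j+1}/s_j\asymp j^{-1/2}$, and $\sum_l\Lambda^l|R_{jl}|$ is finite and tends to zero as $j\to\infty$.
\end{prop}

\begin{proof}
\emph{Step 1.} Consider the transform $q\mapsto g(z)=\int q(y)\phi(y-\lambda z)\,dy$. It sends the Hermite polynomial $\He_j(y-\lambda x)$ to $\lambda^j(z-x)^j$. So it maps $L_2(k(\cdot\mid x))$ isometrically onto the entire functions, real on the real line, that are square-integrable over the plane with weight $\pi^{-1}\lambda^2e^{-\lambda^2|z-x|^2}$; this is the Segal--Bargmann isometry. Since $g$ determines $q$, integrating over $x$ identifies $L_2(f^\star)$ with the corresponding space $\F$ for the weight
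\[
\Omega(z)=\pi^{-1}\lambda^2\int e^{-\lambda^2|z-x|^2}\,P^\star(dx).
\]
Constants correspond to constants, and $\int q\,(f_P-f^\star)=\int g\,d(P-P^\star)$.

\emph{Step 2.} Let $\T$ be the Faber operator, which fixes constants and sends $w^j$ to $2^{1-j}T_j$. It is a bijection of the entire functions, and
\[
(\T G)(z)=G(w)+\{G(1/(4w))-G(0)\},\qquad z=w+1/(4w).
\]
On $|w|>1$ the change of variable is one-to-one, $|dz/dw|\asymp1$, and $\Omega(z)\asymp\Omega(w)$. The term in braces is at most $C\|G\|_\F$ in modulus. It is also at most $C\sup_\X|\T G|\le C\|\T G\|_\F$, because the $j$th Taylor coefficient of $G$ is at most $2^j\sup_\X|\T G|$. By the mean value and maximum principles, omitting a compact set from the domain of integration gives an equivalent norm on $\F$. Therefore $\T$ is an isomorphism of $\F$.

\emph{Step 3.} Let $\chi_j$ be the orthonormal polynomials for the weight $v=\phi^2/f^\star$, with recurrence $y\chi_j=a_{j+1}\chi_{j+1}+b_j\chi_j+a_j\chi_{j-1}$. They are complete, since $v$ has Gaussian tails. We have $-v'/v=y+\beta(y)$, where $\beta(y)=\lambda\E(X_1\mid Y_1=y)$, computed under $P^\star$, is bounded and tends to $\pm\lambda$ at $\pm\infty$. Integration by parts gives Freud's equations,
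\[
b_j=-\int\beta\chi_j^2v,\qquad \frac j{a_j}=a_j+\int\beta\chi_j\chi_{j-1}v .
\]
Thus $b_j=O(1)$ and $a_j=j^{1/2}+O(1)$. By the recurrence, the moments of $y/j^{1/2}$ under the density $\chi_j^2v$ converge to those of the arcsine law on $[-2,2]$. That law is symmetric and continuous, so the first equation gives $b_j\to0$.

The transforms of $\chi_j\phi/f^\star$ form an orthonormal basis of $\F$, namely
\[
G_j(z)=e^{-\lambda^2z^2/2}\int e^{\lambda zy}\chi_j(y)v(y)\,dy=\sigma_jz^j\psi_j(z),\qquad j\ge0,
\]
where $\sigma_j=\lambda^ja_1\cdots a_j/(\chi_0\,j!)$ and $\psi_j(z)=e^{-\lambda^2z^2/2}\sum_{l\ge0}e_{jl}(\lambda z)^l$, with $e_{j0}=1$. In particular, $\sigma_{j+1}/\sigma_j\sim\lambda j^{-1/2}$. Applying the recurrence to $\int y^{j+l}\chi_jv$ gives, with $e_{j,-1}=0$,
\[
e_{jl}=\frac j{j+l}\,e_{j-1,l}+\frac l{j+l}\,d_{jl},\qquad
d_{jl}=\frac1l\Bigl(b_je_{j,l-1}+\frac{a_{j+1}^2}{j+1}\,e_{j+1,l-2}\Bigr),\qquad l\ge1.
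\]
So $e_{jl}$ is a weighted average of $d_{0l},\ldots,d_{jl}$, in which the weight of each fixed term vanishes as $j\to\infty$. By induction on $l$, the suprema $E_l=\sup_j|e_{jl}|$ satisfy $E_l\le C(E_{l-1}+E_{l-2})/l$, and the limits $e_l=\lim_je_{jl}$ exist and satisfy $e_l=e_{l-2}/l$. Hence $\sum_lE_lt^l$ is entire and $\sum_le_lt^l=e^{t^2/2}$. It follows that $\psi_j\to1$ locally uniformly.

\emph{Step 4.} The functions $G_j$, $j\ge1$, span the closed subspace $\{G:G(0)=0\}$, which complements the constants. By Step~2, the projections $\tilde g_j$ of $\T G_j$, $j\ge1$, onto the orthogonal complement of the constants form a Riesz basis of that complement. Let $g_j$ be the normalized component of $\tilde g_j$ orthogonal to all $\tilde g_i$ with $i>j$. Then $(g_j)$ is an orthonormal basis of the same space, and $g_j=\sum_{i\ge j}U_{ji}\tilde g_i$ with $|U_{ji}|\le C$ and $U_{jj}\ge c$. Up to an additive constant, $g_j=s_j(T_j+\sum_lR_{jl}T_{j+l})$, where $s_j=2^{1-j}U_{jj}\sigma_j$ and
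\[
1+\sum_{l\ge1}R_{jl}w^l=\sum_{i\ge j}\frac{U_{ji}\sigma_i}{U_{jj}\sigma_j}\,(w/2)^{i-j}\psi_i(w/2).
\]
The right side is entire and tends to 1 locally uniformly, so Cauchy's estimates give the claim about $R$. Take $q_j$ to be the function whose transform is $g_j$.
\end{proof}

Put $r_j=n^{1/2}s_j$, the signal-to-noise ratio for the $j$th moment. Since $s_{j+1}/s_j\to0$,
\begin{equation}
\label{eq:growth}
r_j\ge c\,(2\Lambda)^{d-j}r_d,\qquad j\le d .
\end{equation}
Every sequence of sample sizes tending to infinity has a subsequence along which, for some integers $m=m_n$,
\begin{equation}
\label{eq:m}
r_m\to\infty\quad\text{and}\quad r_{m+1}=O(1).
\end{equation}
Indeed, take the last index with $r_j\ge1$, or the one before it, according to whether that $r_j$ diverges or stays bounded. It is enough to prove our theorems along such subsequences, so we assume \eqref{eq:m} from now on. As $\log s_j=-\frac j2\log j+O(j)$, we have $m\sim\log n/\log\log n$. Define
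\[
Z_j=n^{-1/2}\sum_{i=1}^nq_j(Y_i),\qquad \xi_j=n^{1/2}\theta_j-Z_j,\qquad \N_t=\{P:n^{1/2}\|\theta\|_2\le tm^2\},
\]
and let $Z$ and $\xi$ be the vectors of the first $m$ coordinates.

\begin{prop}
\label{prop:lan}
Uniformly on $\N_3$,
\[
\ell(P)-\ell(P^\star)=\sum_{j\le m+1}\bigl(n^{1/2}\theta_jZ_j-\tfrac n2\theta_j^2\bigr)+o_p(1)=\tfrac12|Z|^2-\tfrac12|\xi|^2+O_p(1).
\]
With probability tending to one, $\ell(P)-\ell(P^\star)\le-m^4/4$ for all $P\notin\N_1$.
\end{prop}

\begin{proof}
Write $g=f_P/f^\star-1=\sum_{j\ge1}t_ju_j$, where
\[
u_j=\frac{\He_j\,\phi}{j!\,f^\star},\qquad t_j=\int(\lambda x)^j\,d(P-P^\star)=\int\He_j\,g\,f^\star .
\]
Both $\phi/f^\star$ and $f^\star/\phi$ are at most $Ce^{\lambda|y|}$, and hypercontractivity gives $\|\He_j\|_{L_q(\phi)}\le(q-1)^{j/2}\sqrt{j!}$ for $q\ge2$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:hermite}
\|\He_j\|_{L_2(f^\star)}\le C^j\sqrt{j!},\qquad \|u_j\|_{L_4(f^\star)}\le C^j/\sqrt{j!}.
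\end{equation}
On $\N_3$, therefore, $|t_j|\le\bar t_j=\min\{3m^2n^{-1/2}C^j\sqrt{j!},\,2\lambda^j\}$. Splitting the sum at $j=2m$ shows that $S=\sum_j\bar t_j\|u_j\|_{L_4(f^\star)}\le n^{-1/2+o(1)}$. Consequently,
\[
\E\sup_{\N_3}\sum_i|g(Y_i)|^3\le nS^3\to0,\qquad
\E\sup_{\N_3}\Bigl|\sum_ig(Y_i)^2-n\|\theta\|_2^2\Bigr|\le n^{1/2}S^2\to0,
\]
the second bound coming from the variances of the products $u_ju_l$. Expanding $\log(1+g)$ gives the first formula, with the sum taken over all $j$. Since $|\theta_j|\le Cs_j$, the terms with $j>m+1$ total $o_p(1)$, and the term $j=m+1$ is $O_p(1)$.

On the boundary of $\N_1$, the expansion is at most $O_p(m^{5/2})-m^4/2$. Because $\ell$ is concave and $\theta$ is affine in $P$, the bound $-m^4/4$ extends outward along each segment starting at $P^\star$.
\end{proof}

To integrate this approximation we change variables from $\delta$ to $\theta$. Write $\theta/s$ for the sequence $(\theta_j/s_j)$, and put $I_d=\prod_{j\le d}\{(2\pi)^{1/2}/r_j\}$.

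\begin{prop}
\label{prop:change}
There is a sequence $\eta\to0$, with $\eta^2r_m\ge1$, such that the sets $B_d=\{\|\delta\|_{[d]}\le\eta\}$ have the following properties for large $n$, uniformly over $m-5\le d\le m$ and over tails.
\begin{itemize}
\item[(a)] If $\|\theta/s\|_{[d]}\le c\eta$, then $P\in B_d$. In particular, $\N_1\subset B_{m-4}\subset B_{m-5}$.
\item[(b)] For fixed $\tau_d$, the map $\delta_{1:d}\mapsto\theta_{1:d}$ is one-to-one on $B_d$, has Jacobian $\{1+o(1)\}\prod_{j\le d}s_j$, and its image contains $\{\|\theta/s\|_{[d]}\le c\eta\}$.
\item[(c)] For fixed $\tau_m$, $\int_{B_m\cap\N_1}e^{-|\xi|^2/2}\,d\delta_{1:m}=\{1+o_p(1)\}I_m$.
\end{itemize}
\end{prop}

\begin{proof}
By Proposition~\ref{prop:kernel},
\[
(\theta/s)_{1:d}=R_d\Bigl(\delta_{1:d}+\sum_{l\ge1}v_l\,\delta_{d+l}\Bigr),\qquad v_l=R_d^{-1}(R_{j,d+l-j})_{j\le d},
\]
where $R_d$ is unit upper triangular, with entry $R_{jl}$ in position $(j,j+l)$. All but finitely many rows have $\sum_l\Lambda^l|R_{jl}|\le1/2$, so back-substitution bounds $R_d^{-1}$ in the norm $\|\cdot\|_{[d]}$, uniformly in $d$. Hence $\|v_l\|_{[d]}\le C\eps_d\Lambda^{-l}$, where
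\[
\eps_d=\max_{j\le d}\sum_{l>d-j}\Lambda^l|R_{jl}|\to0 .
\]
Let $\eta\to0$ so slowly that $\eps_d=o(\eta)$ and $\eta^2r_m\ge1$. The perturbation $\sum_lv_l\delta_{d+l}$ has norm $O(\eps_d)$, which gives the first claim in (a). On $\N_1$, \eqref{eq:growth} gives $\|\theta/s\|_{[m-4]}\le Cm^2/r_{m-4}\le C/r_m=o(\eta)$, which gives the second.

By Proposition~\ref{prop:geometry}, the derivative $D$ of the perturbation with respect to $\delta_{1:d}$ is a sum of rank-one maps whose norms total at most $C\eps_d\sum_ll^2\Lambda^{-l}$. So $\|D\|\le C\eps_d$ and $|\operatorname{tr}D^i|\le(C\eps_d)^i$ for all $i\ge1$, whence $\det(I+D)\to1$. The contraction principle completes (b).

For (c), change variables by (b) and regard $\xi$ as standard normal. Then \eqref{eq:growth} gives $\E\|\theta/s\|_{[m]}\le\sum_{j\le m}2\Lambda^{m-j}/r_j=o(\eta)$. Also $n\|\theta\|_2^2=|\xi+Z|^2+O(1)=O_p(m)$. So the domain of integration has normal probability $1-o_p(1)$.
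\end{proof}

\subsection{Inconsistency}

We can now show that the phenomenon of Section~\ref{SS:illustration} is general. A Dirichlet process puts extremely little mass near an endpoint of $\X$. Under the posterior, the tail $\tau_m$ inherits this property, and that forces an oscillation at frequencies just above $m$.

\begin{thm}
\label{thm:fixed}
Fix $\alpha>0$, a base density of the form \eqref{eq:base}, and a true density satisfying \eqref{eq:szego}. For every $\eps>0$ there is a $\Delta>0$ such that
\[
\liminf_{n\to\infty}\Pr\bigl(\|\bar p_n-p^\star\|_1\ge\Delta\bigr)\ge1-\eps .
\]
In particular, $\bar p_n$ is not $L_1$-consistent along any subsequence.
\end{thm}

\begin{proof}
\emph{Step 1: the prior is locally flat.} By \eqref{eq:triangular}, the map from heads to moments has Jacobian $\prod_{j\le d}(1-\gamma_j^2)^{d-j}$. On $B_d$, Proposition~\ref{prop:geometry} gives
\[
\sum_{j\le d}\bigl\{(d-j+1)|\gamma_j-\gamma_j^\star|+|\gamma_j-\gamma^\star_j|^\varsigma\bigr\}=O(\eta^\varsigma).
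\]
By Proposition~\ref{prop:prior}, the prior law of $(\delta_{1:d},\tau_d)$ on $B_d$ is therefore $\{1+o(1)\}\rho_d\,d\delta_{1:d}\,\nu_d(d\tau)$. Here $\nu_d$ is the normalized version of $\mu_d(\gamma^\star_{1:d},\cdot)$, and $\rho_d$ is the prior density of $\delta_{1:d}$ at zero. The remark after that proposition gives $\rho_{d+1}\asymp\rho_d$ for all $d$, so $\rho_m\ge e^{-Cm}$.

\emph{Step 2: the posterior concentrates on $B_m$.} By Propositions~\ref{prop:lan} and \ref{prop:change}(c),
\begin{equation}
\label{eq:evidence}
\int\frac{L(P)}{L(P^\star)}\,\Pi_\alpha(dP)\ge e^{|Z|^2/2-O_p(1)}\rho_mI_m\ge e^{-O_p(m\log n)}.
\end{equation}
Since $m\log n=o(m^4)$, the posterior concentrates on $\N_1\subset B_{m-4}$.

Let $m-4\le d<m$ and $P\in B_d\setminus B_{d+1}$. By Proposition~\ref{prop:change}(a) and \eqref{eq:growth}, some $j\le d+1$ has $n^{1/2}|\theta_j|\ge2y_j$, where $y_j=c\eta\,2^{d+1-j}r_{d+1}$. By Chebyshev's inequality, $|Z_j|\le y_j$ for all these $j$ with probability tending to one, and then some $|\xi_j|\ge y_j$. Integrate over $\delta_{1:d}$, using Proposition~\ref{prop:change}(b), and divide by \eqref{eq:evidence}. The posterior mass of $\N_1\cap B_d\setminus B_{d+1}$ is at most
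\[
O_p(1)\,\frac{\rho_dI_d}{\rho_mI_m}\sum_{j\le d+1}e^{-y_j^2/2}\le O_p(1)\,r_{d+1}^4e^{-cr_{d+1}}=o_p(1).
\]
So the posterior concentrates on $B_m\cap\N_1$. The same integration, with $d=m$, shows that the posterior law of $\tau_m$ on this set is at most $W_n\nu_m$, for some $W_n=O_p(1)$.

\emph{Step 3: the tail is biased.} For $z\in(0,1)$ and $t=(1-z)^{1/2}$,
\[
0<F_P(z)\le2t^{-2}P([1-t,1])+t/z .
\]
Under $\Pi_\alpha$, the mass $P([1-t,1])$ is a gamma variable of shape $s=O(t^{\kappa_1+1})$ divided by one of shape $\alpha$. The numerator is below $t^3$ with probability at least $e^{-t^3}t^{3s}/\Gamma(1+s)$, which tends to one as $z\uparrow1$. Hence $F_P(z)\to0$, and so $h_1(z)\to-1$, in $\Pi_\alpha$-probability. Now $\nu_m\le C\,\Pi_\alpha$ for even $m$, and $\nu_m\le C\,\pi_2\otimes\Pi_\alpha$ for odd $m$. The map $h\mapsto(\gamma+h)/(1+\gamma h)$ fixes $-1$. In both cases it follows that
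\[
\int\{1+h_{m+1}(z)\}\,d\nu_m\le\epsilon(z),
\]
where $\epsilon(z)\to0$ as $z\uparrow1$, and $\epsilon(z)$ does not depend on $m$. The integrand is non-negative, so Step~2 gives $\E\{1+h_{m+1}(z)\mid Y\}\le W_n\epsilon(z)+o_p(1)$. Fix $z$ so that, for large $n$,
\begin{equation}
\label{eq:bias}
\Pr\bigl[\E\{h_{m+1}(z)\mid Y\}\le-\tfrac12\bigr]\ge1-\eps .
\end{equation}

\emph{Step 4: a bounded function detects the bias.} Constants may now depend on $z$. Let
\[
\Psi(P)=\sum_{l\ge0}z^l\delta_{m+1+l},\qquad\text{so that}\qquad\|\bar p_n-p^\star\|_1\ge(1-z)\,|\E(\Psi\mid Y)|.
\]
On $B_m$, replacing the head by $\gamma^\star_{1:m}$ changes $\Psi$ by $O(\eta)$, by Proposition~\ref{prop:geometry}. After this replacement, $2z^{m+1}\Psi=F_P(z)-F_{P^\star}(z)$, and the chain rule in \eqref{eq:schur} gives
\[
\Psi=\int_{h^\star_{m+1}(z)}^{h_{m+1}(z)}D_m(t)\,dt,\qquad
D_m(t)=\frac1{(1-zh_1)^2}\prod_{j\le m}\frac{1-\gamma_j^{\star2}}{(1+\gamma_j^\star zh_{j+1})^2}.
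\]
In $D_m(t)$, the real numbers $h_j$ are computed from \eqref{eq:schur} with coefficients $\gamma^\star_j$, starting from $h_{m+1}=t\in[-1,1]$. They satisfy $|h_j|\le|\gamma^\star_j|+z|h_{j+1}|$, so $\sum_jh_j^2\le C$ and $\sum_j|\gamma_j^\star h_{j+1}|\le C$. Thus $D_m$ and all its partial products lie between positive constants. It follows that $|dh_j/dt|\le Cz^{m-j}$, and then
\[
|(\log D_m)'(t)|\le C\Bigl(z^m+\sum_{j\le m}|\gamma^\star_j|z^{m-j}\Bigr)\to0 .
\]
Also $|h^\star_{m+1}(z)|\le\sum_{l\ge0}z^l|\gamma^\star_{m+1+l}|\to0$. Therefore $\Psi=D_m(0)h_{m+1}(z)+o(1)$, uniformly on $B_m$, with $D_m(0)\ge c$. Since $\Psi$ is bounded, Step~2 and \eqref{eq:bias} give the result with $\Delta=(1-z)c/4$.
\end{proof}

The theorem also applies to inference on a single latent variable. The posterior density of $X_1$ is the first summand in \eqref{eq:loo}. Because $k(Y_1\mid\cdot)$ is bounded above and below on $\X$, the Bayes update and its inverse are $L_1$-Lipschitz, with constants depending only on $Y_1$. So, for fixed $\alpha$, this posterior stays away, in total variation, from the one computed with the true prior $p^\star$.

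\section{A consistent Bayes estimator}
\label{S:gamma}

\subsection{Proposal}

Section~\ref{SS:illustration} suggests that the oscillation fades as $\alpha$ grows, and that the data favor large $\alpha$. We therefore consider the prior
\begin{equation}
\label{eq:hyper}
P\mid\alpha\sim\Pi_\alpha,\qquad P_0=A,\qquad \alpha\sim\mathsf{Gamma}(\text{shape}=a,\ \text{rate}=b),
\end{equation}
for any fixed $a,b>0$, and again let $\bar p_n$ be the density of the posterior mean. Every draw from this posterior is still discrete. Theorem~\ref{thm:fixed} covers the same base measure, so any improvement is due to the hyperprior alone.

\subsection{Properties}

We first show that, for large $\alpha$, averaging over the tail removes the oscillation at all frequencies at once. Let $P^M$ be the distribution with the same head $\gamma_{1:M}$ as $P$ and with zero tail. It has the same first $M$ moments as $P$, and a positive continuous density $w_M=dP^M/dA$, the Bernstein--Szeg\H{o} approximation. We use Khrushchev's formula \citep[Theorem~9.2.4]{simon2005}, which says that $P/w_M$ is a probability measure with
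\begin{equation}
\label{eq:khrushchev}
F_{P/w_M}=\frac{1+z\mathfrak{b}\,h_{M+1}}{1-z\mathfrak{b}\,h_{M+1}},
\end{equation}
where $\mathfrak b$ is a finite Blaschke product that depends only on the head, and $\mathfrak b(0)=-\gamma_M$.

\begin{prop}
\label{prop:average}
Let $P_0=A$. Suppose that $\alpha\to\infty$, that $M\to\infty$ through even integers, and that the heads satisfy $\sum_{j\le M}(\gamma_j-\gamma_j^\star)^2\to0$. Then the conditional mean of $P$ under $\Pi_\alpha$, given $\gamma_{1:M}$, converges to $P^\star$ in total variation.
\end{prop}

\begin{proof}
Let $w=dP^\star/dA$. We have $P^M\to P^\star$ weakly and, by \eqref{eq:sumrule}, $\int\log w_M\,dA\to-H$. The left side of \eqref{eq:sumrule} is an infimum of continuous functions of $P$, so $\limsup\int\log\{(w_M+w)/2\}\,dA\le-H$. Hence the non-negative function $\log\{(w_M+w)/(2\sqrt{w_Mw})\}$ has integral tending to zero, and $w_M\to w$ in $A$-measure. By Scheff\'e's lemma, it remains to show that the absolutely continuous part of the conditional mean of $P/w_M$ has $A$-density tending to 1 in measure.

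Let $Q$ be the distribution encoded by $\tau_M$. By Proposition~\ref{prop:prior}(a), $Q\sim\Pi_\alpha$, independently of the head. Put $\omega=(1+\mathfrak b)/(1-\mathfrak b)$, which has positive real part in the disc. Then \eqref{eq:khrushchev} becomes
\begin{equation}
\label{eq:mobius}
F_{P/w_M}=\omega+\frac{1-\omega^2}{F_Q+\omega}.
\end{equation}
By Fatou's theorem, the density that we need, at $x=\cos\vartheta$, is for almost every $\vartheta$ the radial limit at $e^{i\vartheta}$ of the real part of the expectation of \eqref{eq:mobius}.

Put $\zeta=(z^{-1}+z)/2$ and $\sigma=(z^{-1}-z)/2$, so that $F_Q=\int\sigma/(\zeta-x)\,Q(dx)$. Represent $Q$ as a normalized gamma process. Its total mass is independent of $Q$, and the reciprocal of the total mass has mean $1/(\alpha-1)$. The Laplace functional of the gamma process then gives
\begin{equation}
\label{eq:laplace}
\E\frac1{F_Q+\omega}=(\alpha-1)\int_0^\infty e^{-\alpha K(s)}\,ds,\qquad
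K(s)=\int\log\Bigl\{1+s\Bigl(\omega+\frac\sigma{\zeta-x}\Bigr)\Bigr\}\,A(dx).
\end{equation}
The logarithm is the principal one, and $|\operatorname{Im}K|\le\pi/2$. Let $\Phi(\zeta)=\zeta+(\zeta^2-1)^{1/2}$, on the branch with $|\Phi|>1$. The identity $\exp\int\log(\zeta-x)\,A(dx)=\Phi(\zeta)/2$ yields
\begin{equation}
\label{eq:K}
e^{K(s)}=(1+s\omega)\,\frac{\Phi\{\zeta+s\sigma/(1+s\omega)\}}{\Phi(\zeta)}.
\end{equation}

Let $z\to e^{i\vartheta}$ radially, where $0<\vartheta<\pi$ and $\omega(e^{i\vartheta})$ is finite. Near this point, $|\omega+\sigma/(\zeta-x)|\ge c$ on a set of $A$-measure at least $1/2$. Hence $|e^{-\alpha K(s)}|\le\min\{1,(cs)^{-\alpha/2}\}$, and for $\alpha>2$ we may pass to the limit in \eqref{eq:laplace}. In the limit, $\omega$ is purely imaginary, $\sigma=-i\sin\vartheta$, and $\zeta=\cos\vartheta$ is approached from below. Since $\Phi'/\Phi=1/\sigma$ there, \eqref{eq:K} gives
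\[
K(s)=s(1+\omega)+O(s^2),\qquad s\downarrow0,
\]
uniformly on the set $S_\eps=\{\vartheta:\sin\vartheta\ge\eps,\ |\omega|\le1/\eps\}$. Also $|\Phi(\zeta')|\ge1+|\operatorname{Im}\zeta'|$ for every $\zeta'$, so
\[
|e^{K(s)}|\ge|1+s\omega|+\frac{s\sin\vartheta}{|1+s\omega|}\ge(1+2s\sin\vartheta)^{1/2}.
\]
Substitute $s=t/\alpha$ in \eqref{eq:laplace}. For $\alpha\ge4$, the integrand is dominated by $(1+t\eps/2)^{-2}$. So the boundary value of \eqref{eq:laplace} is $1/(1+\omega)+o(1)$, and that of the expectation of \eqref{eq:mobius} is $1+o(1)$, uniformly on $S_\eps$. Finally, $\mathfrak b$ maps the uniform law on the circle to harmonic measure at $\mathfrak b(0)=-\gamma_M\to0$. Therefore the complement of $S_\eps$ has measure $O(\eps)$, which completes the proof.
\end{proof}

It remains to show that the data drive $\alpha$ to infinity fast enough for this result to apply.

\begin{thm}
\label{thm:gamma}
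Under the prior \eqref{eq:hyper}, for every true density satisfying \eqref{eq:szego},
\[
\|\bar p_n-p^\star\|_1\to0\quad\text{in probability}.
\]
Moreover, the posterior distribution of $\alpha\log\log n/\log n$ converges weakly, in probability, to the point mass at $1/\{2(b+H)\}$.
\end{thm}

\begin{proof}
Use Proposition~\ref{prop:prior}(a) as in Step~1 of the previous theorem. For $m-5\le d\le m$, the conditional prior density of $\delta_{1:d}$ on $B_d$, given $\alpha$, is
\[
\{1+o(1)\}\,J_d\,C_d(\alpha)\prod_{j\le d}(1-\gamma_j^2)^\alpha .
\]
Here $C_d(\alpha)$ is the product of the normalizing constants of $\pi_1,\ldots,\pi_d$, the factor $\{1+o(1)\}J_d$ does not involve $\alpha$, and the constants $J_d$ satisfy $J_{d+1}\asymp J_d$ for all $d$. On $B_d$, the last product lies between $e^{-\alpha(H+\eps_n)}$ and $e^{-\alpha(H-\eps_n)}$, for some $\eps_n\to0$. Since
\[
\int_{-1}^1(1-\gamma^2)^{\alpha-1/2}\,d\gamma\cdot\int_{-1}^1(1-\gamma)^\alpha(1+\gamma)^{\alpha-1}\,d\gamma=\frac\pi\alpha,
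\]
we have $C_d(\alpha)=(\alpha/\pi)^{d/2}$ for even $d$. Let $d$ be the even member of $\{m-5,m-4\}$. For $\alpha\ge1$, each normalizing constant is at least $1/2$, so $C_m(\alpha)\ge c\,C_d(\alpha)$.

By Propositions~\ref{prop:lan} and \ref{prop:change}(c), the prior mean of $L(P)/L(P^\star)$ is at least
\begin{equation}
\label{eq:evidence2}
e^{|Z|^2/2-O_p(1)}J_mI_m\int_1^\infty\alpha^{a-1}C_d(\alpha)e^{-\alpha(b+H+\eps_n)}\,d\alpha\ge e^{-O_p(m\log n)}.
\end{equation}
So the posterior again concentrates on $\N_1\subset B_d$. On this set, integrate out $\delta_{1:d}$ using Proposition~\ref{prop:change}(b), and divide by \eqref{eq:evidence2}. We have $J_dI_d/(J_mI_m)\le m^C$ by \eqref{eq:m}, and the ratio of the two gamma integrals is $e^{o(m)}$. Therefore the posterior law of $(\alpha,\tau_d)$ on $\N_1$ is at most
\begin{equation}
\label{eq:dominate}
O_p(1)\,e^{o(m)}\,\mathsf{Gamma}(d\alpha\mid a+d/2,\ b+H-\eps_n)\,\Pi_\alpha(d\tau).
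\end{equation}
Under this gamma law, $\alpha/m$ lies outside any neighborhood of $1/\{2(b+H)\}$ with probability at most $e^{-cm}$. This proves the second claim.

Let $M$ be the smallest even integer exceeding $m+C_0m/\log m$, with $C_0$ to be chosen. For $\alpha\ge4$ we have $\pi_j(\gamma)\le C\alpha^{1/2}e^{-(\alpha-1)\gamma^2}$, so $\E e^{\alpha\gamma_j^2/2}\le C$, with $C$ an absolute constant. Hence
\[
\Pi_\alpha\Bigl(\sum_{d<j\le M}\gamma_j^2>\eps\Bigr)\le C^{M-d}e^{-\alpha\eps/2}.
\]
As $M-d=o(m)$, this is exponentially small in $m$ when $\alpha\ge cm$. Combining it with \eqref{eq:dominate}, and using Proposition~\ref{prop:geometry} for $j\le d$, gives
\begin{equation}
\label{eq:heads}
\alpha\to\infty\quad\text{and}\quad\sum_{j\le M}(\gamma_j-\gamma^\star_j)^2\to0\quad\text{in posterior probability}.
\end{equation}

Finally, the likelihood is insensitive to $\tau_M$. Indeed, $P$ and $P^M$ share $M$ moments, and $n^{1/2}\le C/s_{m+1}\le C^m\sqrt{m!}$. So \eqref{eq:hermite} gives, for all $P$,
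\[
n^{1/2}\|\theta(P)-\theta(P^M)\|_2\le\frac{n^{1/2}C^M}{\sqrt{M!}}\le C^mm^{-(M-m)/2}\le e^{-m},
\]
if $C_0$ is large. By Proposition~\ref{prop:lan}, $\ell(P)-\ell(P^M)=o_p(1)$ uniformly on $\N_2$. Outside $\N_2$, neither $P$ nor $P^M$ is in $\N_1$, so both likelihoods are negligible compared with \eqref{eq:evidence2}. Thus replacing $L(P)$ by $L(P^M)$ changes the posterior by $o_p(1)$ in total variation. Under the modified posterior, \eqref{eq:heads} still holds, and the conditional law of $P$ given $(\alpha,\gamma_{1:M})$ is that of the prior. Proposition~\ref{prop:average} and convexity of the total variation norm now give the first claim.
\end{proof}

By the remark after Theorem~\ref{thm:fixed}, under \eqref{eq:hyper} the posterior of each latent variable also merges, in total variation, with the one based on $p^\star$. The two theorems are asymptotic in $m$, which grows slowly with $n$, and Theorem~\ref{thm:gamma} gives no rate. Its proof uses the independence in Proposition~\ref{prop:prior}(a), and we have not extended it to the other base measures in \eqref{eq:base}.

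\end{document}
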